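\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lw}{\underline{w}}
\newcommand{\uw}{\overline{w}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{A Discrete-Time Approach to Impulse Control Games\\ with BSDE Payoffs and Their HJBI Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a corrected form of L.~Zhang's theorem on zero-sum
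games in which both players use impulses and the payoff solves a backward
stochastic differential equation. The game has a value and obeys the dynamic
programming principle. Before the horizon, the value is the unique bounded
uniformly continuous viscosity solution of a double-obstacle
Hamilton--Jacobi--Bellman--Isaacs equation. We assume bounded Lipschitz
coefficients and strictly subadditive costs that are H\"older in time; the
minimizer has priority and uniformly cheaper impulses. The printed theorem
needs three corrections, and we give a counterexample for each. The proof
places both value functions between two discrete-time games in which every
impulse carries a small toll. It uses no monotonicity of the generator, and
none of the costs in time.
\end{abstract}

\section{Introduction}

The viscosity theory of zero-sum stochastic differential games goes back to
Fleming and Souganidis \cite{FS}. Buckdahn and Li \cite{BL} carried it over to
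payoffs given by backward stochastic differential equations (BSDEs), using
Peng's backward semigroups. The usual argument begins with a dynamic
programming principle (DPP) for the lower and upper value functions. It then
derives the Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation and ends with a
comparison theorem.

Cosso \cite{Co} took this route for games in which both players act by
impulses. Player I, the maximizer, orders impulses $\xi_i$ from a cone $\UU$ at
times $\tau_i$. Player II, the minimizer, orders impulses $\eta_l$ from a cone
$\VV$ at times $\rho_l$. Player II has priority: all his impulses are
\emph{executed}, while an impulse of player I is executed only if II does not
act at the same instant. With sums over executed impulses, the state is
\begin{equation}\label{sde}
X_s=x+\int_t^s b(r,X_r)\dd r+\int_t^s\sigma(r,X_r)\dd W_r
+\sum_{\tau_i\le s}\xi_i+\sum_{\rho_l\le s}\eta_l,\qquad X_{t-}=x,
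\end{equation}
and the net payment to player I during a set of times $A$ is
\[
\Theta(A)=\sum_{\rho_l\in A}\chi(\rho_l,\eta_l)-\sum_{\tau_i\in A}c(\tau_i,\xi_i).
\]
El Asri and Mazid \cite{EM} studied this game without Cosso's assumption that
the costs decrease in time. El Asri and Zolome \cite{EZ} built a numerical
scheme on those results. Perninge \cite{Pe1,Pe2} treats state-dependent,
non-monotone costs by control randomization and reflected BSDEs with jumps. His
action sets are compact and his impulses cannot increase the norm of a large
state, so his setting does not contain (\ref{sde}).

Zhang \cite{Zh} replaced the expected payoff by a recursive one,
$J(t,x;u,v)=Y_t$, where $u,v$ are the two controls. We write the BSDE as
\begin{equation}\label{bsde}
Y_s=\Phi(X_T)+\Theta([s,T])+\int_s^T f(r,X_r,Y_r,Z_r)\dd r-\int_s^T Z_r\dd W_r .
\end{equation}
The main result of \cite{Zh} is that both value functions satisfy the DPP and
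equal the unique viscosity solution of the HJBI equation. Read literally, that
statement is false. We prove it with the following corrections, and Appendix
\ref{app} shows that it fails if any one of them is left out.

\begin{description}
\item[(C1)] $Y_s$ contains only the costs paid from time $s$ on. The equation
printed in \cite{Zh} also contains the earlier ones, although the semigroup
identity used there presupposes (\ref{bsde}). The two payoffs agree if $f$ does
not depend on $y$.
\item[(C2)] The cost assumptions of \cite{Co} make every impulse of II cheaper
than every impulse of I. In \cite{Zh} the inclusion between the cones is
reversed, and this property is lost on $\VV\setminus\UU$. We assume it on all
of $\VV$ and need no inclusion.
\item[(C3)] Since impulses at time $T$ are allowed, the terminal datum of the
equation is the value $G$ of the one-shot game played at $T$. One may keep
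$\Phi$ if a terminal impulse never improves on $\Phi$ for player II.
\end{description}

The argument differs from those of \cite{Co,EM,Zh} in three ways.

\begin{itemize}
\item First, dynamic programming is done only on a time grid, where it is a
definition. We charge a small toll for each impulse, which pays for the error
made in moving that impulse to the grid. A single one-period estimate then
places both value functions between two grid values. We never paste nearly
optimal strategies together or truncate the number of impulses.
\item Second, no regularity of the value functions is needed in advance. That
they are deterministic, continuous and viscosity solutions is inherited from
the grid values. This removes the Cameron--Martin argument, the reduction of
impulses at the initial time and the auxiliary BSDEs of \cite{Zh}.
\item Third, one comparison theorem gives convergence of the grid values,
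uniqueness and the DPP. Two hypotheses of \cite{Zh} are not used: monotonicity
of $f$ in $y$, and of the costs in $t$.
\end{itemize}

Several ingredients are borrowed. Approximation of games along partitions
appears in \cite{FS}, with delayed strategies and BSDE payoffs in \cite{BLQ},
and for a bounded number of impulses in \cite{Pe2}. Verification by Markov rules
on a grid, with the DPP as a by-product, is the approach of S\^{\i}rbu
\cite{Si1,Si2} to continuous controls. Deducing convergence from comparison
follows Barles and Souganidis \cite{BS}. Perturbing the data and mollifying are
in the spirit of Krylov \cite{Kr}. Moving a near-maximum by impulses until no
obstacle is active is the idea of Cosso's comparison proof.

Section \ref{sec2} states the theorem and collects the tools. Section
\ref{sec3} compares the game with its discrete versions. Section \ref{sec4}
proves the comparison theorem and completes the proof, and Section \ref{sec5}
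adds some remarks.

\section{Preliminaries and Notations}\label{sec2}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration
$(\mathcal F_s)$, and put $\E_s=\E[\,\cdot\,|\mathcal F_s]$. Let
$\UU,\VV\subset\R^n$ be convex cones containing $0$. We write $\|\varphi\|$ for
the supremum norm, $\|\varphi\|_1=\|\varphi\|+\mathrm{Lip}\,\varphi$, and $w(t)$
for $w(t,\cdot)$. Constants $C$ depend only on the data unless stated otherwise.
The following assumptions hold throughout Sections \ref{sec2}--\ref{sec4}.

\begin{description}
\item[(H1)] $b$ and $\sigma$ are bounded, continuous, and Lipschitz in $x$
uniformly in $t$.
\item[(H2)] $f$ is continuous and $K$-Lipschitz in each of $x,y,z$, the function
$f(\cdot,\cdot,0,0)$ is bounded, and $\|\Phi\|_1<\infty$.
\item[(H3)] $c$ and $\chi$ are measurable, and $\frac12$-H\"older in $t$
uniformly in the impulse. There is $h>0$ such that for all $t\in[0,T]$,
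$\xi,\xi'\in\UU$ and $\eta,\eta'\in\VV$,
\begin{gather}
c(t,\xi+\xi')\le c(t,\xi)+c(t,\xi')-h,\qquad
\chi(t,\eta+\eta')\le\chi(t,\eta)+\chi(t,\eta')-h,\label{subadd}\\
h\le\chi(t,\eta)\le c(t,\xi)-h.\label{cheap}
\end{gather}
\end{description}
In particular $\chi$ is bounded.

\begin{remark}\label{rem}\normalfont
Both \cite{Co} and \cite{Zh} assume that the costs are bounded away from zero,
that $\chi$ is subadditive with a gap $h(t)>0$, and that
\begin{equation}\label{cosso}
c(t,\xi+\eta+\xi')\le c(t,\xi)-\chi(t,\eta)+c(t,\xi')-h(t),
\qquad \xi,\xi'\in\UU,\ \eta\in\UU\cap\VV .
\end{equation}
Here $\VV\subset\UU$ in \cite{Co} and $\UU\subset\VV$ in \cite{Zh}. Taking
$\eta=0$ gives strict subadditivity of $c$. Bounding the left side below by
$\inf c(t,\cdot)$ and minimizing over $\xi,\xi'$ gives
$\chi(t,\eta)\le\inf c(t,\cdot)-h(t)$. The best gap in each inequality is an
infimum of uniformly H\"older functions of $t$, so it has a positive minimum.
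Thus (H3) follows from the assumptions of \cite{Co}. To those of \cite{Zh} it
adds only (\ref{cheap}) for $\eta\in\VV\setminus\UU$, which is (C2). If
$\UU\subset\VV$, taking $\xi=\xi'=0$ also shows that $c$ is bounded.
\end{remark}

\begin{definition}
A \emph{control} $u\in\mathcal U_t$ of player I is a nondecreasing sequence of
stopping times $\tau_i\in[t,T]\cup\{\infty\}$ with
$\mathcal F_{\tau_i}$-measurable $\xi_i\in\UU$, whose total cost
$\sum_{\tau_i\le T}c(\tau_i,\xi_i)$ is square integrable. Controls
$v\in\mathcal V_t$ of player II are defined likewise. If $f$ is bounded,
``square integrable'' may be replaced by ``integrable''.

Two controls \emph{agree up to} a stopping time if a.s.\ they list the same
impulses up to and including that time. A \emph{strategy}
$\alpha:\mathcal V_t\to\mathcal U_t$ or $\beta:\mathcal U_t\to\mathcal V_t$ is a
map that preserves agreement up to every stopping time.
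\end{definition}

For bounded costs the integrable class is that of \cite{Zh}: finitely many
impulses on average. We compare lists of impulses, and not the paths they
generate, because an impulse of size zero has a cost.

The process $Y_s+\Theta([t,s))$ solves an ordinary Lipschitz BSDE. Hence
(\ref{bsde}) has a unique square integrable solution \cite{PP}, or, in the
integrable case, a unique solution of class (D) \cite[Section 6]{BDHPS}. The
lower and upper values are
\[
V^-(t,x)=\essinf_\beta\esssup_u J(t,x;u,\beta(u)),\qquad
V^+(t,x)=\esssup_\alpha\essinf_v J(t,x;\alpha(v),v).
\]

For bounded $\varphi:\R^n\to\R$ define
\begin{gather*}
M_t\varphi(x)=\sup_{\xi\in\UU}[\varphi(x+\xi)-c(t,\xi)],\qquad
N_t\varphi(x)=\inf_{\eta\in\VV}[\varphi(x+\eta)+\chi(t,\eta)],\\
\bar M_t\varphi=\varphi\vee M_t\varphi,\qquad
\bar N_t\varphi=\varphi\wedge N_t\varphi,\qquad
P_t=\bar N_t\bar M_t,\qquad
\Gamma_t\varphi=N_t\varphi\wedge\bar M_t\varphi .
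\end{gather*}
We drop $t$ when it is clear. The operator $P$ describes a round in which II
moves or passes and then I does. The operator $\Gamma$ describes a simultaneous
round. All six operators are monotone and commute with translations and with
adding constants. So they are nonexpansive for $\|\cdot\|$ and do not increase
Lipschitz constants. The last four fix constants, and so do not increase
$\|\cdot\|_1$. Changing the costs by at most $a$ changes each operator by at
most $2a$.

Put $G=\Gamma_T\Phi$ and $\Psi=P_TG$. The HJBI equation is
\begin{equation}\label{hjbi}
\begin{cases}
\max\{w-Nw,\ \min\{-\partial_tw-H(t,x,w,Dw,D^2w),\ w-Mw\}\}=0,& t<T,\\
\max\{w-Nw,\ \min\{w-G,\ w-Mw\}\}=0,& t=T,
\end{cases}
\end{equation}
where
$H(t,x,y,p,A)=b(t,x)\cdot p+\frac12\mathrm{tr}(\sigma\sigma^\top(t,x)A)
+f(t,x,y,\sigma^\top(t,x)p)$.

\begin{theorem}\label{main}
Assume \emph{(H1)--(H3)}.
\begin{enumerate}
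\item[(i)] Among bounded uniformly continuous functions on $[0,T]\times\R^n$,
every viscosity subsolution of \emph{(\ref{hjbi})} lies below every
supersolution. This holds with any terminal datum in place of $G$.
\item[(ii)] In this class \emph{(\ref{hjbi})} has a unique solution $w$. It is
Lipschitz in $x$ and $\frac12$-H\"older in $t$, and $w(T)=\Psi$.
\item[(iii)] $V^-=V^+=w$ on $[0,T)\times\R^n$, and $V^-(T)=V^+(T)=G$.
\item[(iv)] Let $t<s\le T$, and let $J_s$ be the payoff obtained by replacing
$(T,\Phi)$ with $(s,V^\pm(s))$ in \emph{(\ref{bsde})}. Then
\[
V^\pm(t,x)=\essinf_\beta\esssup_u J_s(t,x;u,\beta(u))
=\esssup_\alpha\essinf_v J_s(t,x;\alpha(v),v).
\]
\end{enumerate}
If $\Phi\le N_T\Phi$, the same $w$ solves \emph{(\ref{hjbi})} with $\Phi$ in
place of $G$. If also $M_T\Phi\le\Phi$, then $G=\Psi=\Phi$.
\end{theorem}

We need a few identities for the operators at a fixed time.

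\begin{lemma}\label{alg}
\emph{(a)} $M\bar M=M$, $N\bar N=N$ and $P^2=P$. Each of $g=P\varphi$ and
$g=\Gamma\varphi$ satisfies $g\le Ng$.

\emph{(b)} If $g\le Ng$, then $\psi=Pg$ satisfies
\[
g\le\psi=P\Gamma g=N\psi\wedge(g\vee M\psi),
\]
and $\Gamma^mg=\psi$ whenever $m\ge2$ and $mh\ge2\|g\|$.
\end{lemma}

\paragraph{Proof}
(a) By (\ref{subadd}), $M^2\le M$ and $N^2\ge N$. Since $M$ distributes over
$\vee$ and $N$ over $\wedge$, the first two identities follow, and
$\bar M,\bar N$ are idempotent. Hence
$P=\bar N\bar N\bar M\le P^2\le\bar N\bar M\bar M=P$. Also $NP=N\bar M\ge P$ and
$N\Gamma\ge N\bar N=N\ge\Gamma$.

(b) The functions $\psi$ and $\Gamma^jg$ lie between $g$ and $\bar Mg$. Every
$\varphi$ in this range has $M\varphi=Mg$ and $\bar M\varphi=\bar Mg$. So
$P\Gamma g=\psi$ and $N\psi\wedge(g\vee M\psi)=N\bar Mg\wedge\bar Mg=\psi$.
Moreover $\Gamma^{j+1}g=N\Gamma^jg\wedge\bar Mg$, and induction gives
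$\Gamma^mg=N^mg\wedge\psi$ for $m\ge2$. Finally $N^mg\ge mh-\|g\|$ and
$\psi\le\|g\|$.\hfill$\Box$

\medskip
We also recall the linearization of BSDEs (see \cite[Section 2]{EPQ}). Let
$(Y,Z)$ and $(\bar Y,\bar Z)$ solve BSDEs on $[s,s']$ with generators $F$ and
$\bar F$, where $F$ is $K$-Lipschitz in $y$ and $z$. The first equation may
contain the extra term $\Theta([r,s'))$. Write
$F(r,Y_r,Z_r)-F(r,\bar Y_r,\bar Z_r)=a_r(Y_r-\bar Y_r)+a'_r\cdot(Z_r-\bar Z_r)$
with $|a|,|a'|\le K$. Let $\Lambda_r=\exp\int_s^ra_q\dd q$, and let $\Q$ have as
density the stochastic exponential of $\int_s^\cdot a'\dd W$. By It\^o's formula
and Girsanov's theorem,
\[
\mathcal M_r=\Lambda_r(Y_r-\bar Y_r)+\int_{[s,r)}\Lambda\dd\Theta
+\int_s^r\Lambda_q\,(F-\bar F)(q,\bar Y_q,\bar Z_q)\dd q
\]
is a local $\Q$-martingale. For square integrable data it is a martingale, so
\begin{equation}\label{lin}
Y_s-\bar Y_s=\E^\Q_s\mathcal M_{s'} .
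\end{equation}
For any random variable $R$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\E^\Q_s|R|\le e^{C(s'-s)}(\E_sR^2)^{1/2}.
\end{equation}

Let $\bar X$ solve (\ref{sde}) without impulses from $(s,x)$. Let
$(\bar Y,\bar Z)$ solve the BSDE with generator $f(r,\bar X_r,\cdot,\cdot)$ and
terminal value $\varphi(\bar X_{s'})$, where $\|\varphi\|_1<\infty$. The
\emph{backward semigroup} is $S_{s,s'}\varphi(x)=\bar Y_s$. By the nonlinear
Feynman--Kac formula \cite[Section 4]{EPQ}, it is a deterministic continuous
function of $(s,x)$ and a viscosity solution of $-\partial_tw-H=0$ on
$(0,s')\times\R^n$. Moreover $\bar Y_r=S_{r,s'}\varphi(\bar X_r)$, also when $x$
is $\mathcal F_s$-measurable.

\begin{lemma}\label{semi}
Write $S=S_{s,s'}$ and $\Delta=s'-s$.
\begin{enumerate}
\item[(a)] If $\varphi\le\varphi'+a$ with $a\ge0$, then
$S\varphi\le S\varphi'+e^{K\Delta}a$.
\item[(b)] $\|S\varphi\|_1\le e^{C\Delta}(\|\varphi\|_1+C\Delta)$.
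\item[(c)] $\|S\varphi-\varphi\|\le C(1+\|\varphi\|_1)\sqrt\Delta$, and
$\|S\varphi-\varphi\|\le C(1+\|\varphi\|_{C^2})\Delta$ if $\varphi\in C^2_b$.
\end{enumerate}
\end{lemma}

\paragraph{Proof}
Part (a) is immediate from (\ref{lin}). For two starting points we have
$\E|\bar X^x_r-\bar X^{x'}_r|^2\le e^{C\Delta}|x-x'|^2$, so (\ref{lin}) and
(\ref{cs}) bound the Lipschitz constant in (b). Comparing with the zero BSDE
gives $S\varphi(x)=\E_s^\Q\varphi(\bar X_{s'})+O((1+\|\varphi\|)\Delta)$, which
completes (b). It also gives (c), by It\^o's formula in the smooth case, because
$\bar X$ has bounded drift and diffusion under $\Q$.\hfill$\Box$

\section{Dynamic Programming on a Grid}\label{sec3}

Let $\eps$ be a real number with $0<|\eps|\le\min\{1,h/4\}$, and put
\[
\delta=\eps^4,\qquad \Pi=\{T,T-\delta,T-2\delta,\dots\}\cap[0,T].
\]
Suppose that II pays a toll $\eps$ to I whenever either player executes an
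impulse. The costs become $c^\eps=c-\eps$ and $\chi^\eps=\chi+\eps$, and they
satisfy (H3) with $h/2$. We mark their operators with a superscript $\eps$.
Starting from $w^\eps(T)=\Psi$, define backwards, for $s\in\Pi$,
\begin{equation}\label{scheme}
g_s=P^\eps_sw^\eps(s),\qquad
w^\eps(r)=S_{r,s}\,g_s\quad\text{for } r\in[s-\delta,s)\cap[0,T].
\end{equation}

\begin{proposition}\label{reg}
Uniformly in $\eps$, we have $\|w^\eps(t)\|_1\le C$ for $t\in[0,T]$, and
$\|g_s\|_1\le C$ and $\|g_r-g_s\|\le C\sqrt{|s-r|}$ for $r,s\in\Pi$.
\end{proposition}

\paragraph{Proof}
The first two bounds follow by iterating Lemma \ref{semi}(b). For the third, fix
$r<s$ in $\Pi$, put $\gamma=\sqrt{s-r}$, and omit the superscript $\eps$. By
Lemma \ref{alg}(a),
\[
g_s(x)-g_s(x+\eta)\le\chi(s,\eta),\qquad
\bar M_sg_s(x+\xi)-\bar M_sg_s(x)\le c(s,\xi).
\]
These inequalities survive mollification. The costs are H\"older and at least
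$h/2$, so those at time $s$ are at most $1+C\gamma$ times those at any
$q\in[r,s]$. Mollify $g_s$ and $\bar M_sg_s$ at scale $\gamma$ and divide by
$1+C\gamma$. This produces functions $\ell$ and $k$ with $C^2$ norms at most
$C/\gamma$ such that
\[
\|\ell-g_s\|+\|k-\bar M_sg_s\|\le C\gamma,\qquad
\bar N_q\ell=\ell,\quad \bar M_qk=k\quad(r\le q\le s).
\]
Suppose $\ell-a\le g_{q+\delta}\le k+a$ with $a\ge0$. By Lemma
\ref{semi}(a),(c) and $\bar N\le P\le\bar M$, the same bounds hold for $g_q$ with
$e^{K\delta}a+C\delta/\gamma$ in place of $a$. Starting at $s$ with $a=C\gamma$
and taking $\gamma^2/\delta$ steps, we get
\[
g_s-C\gamma\le g_r\le\bar M_sg_s+C\gamma .
\]
Now apply $\bar N_r$, which fixes $g_r$ and is within $C\gamma$ of $\bar N_s$.
This gives $g_r\le P_sg_s+C\gamma=g_s+C\gamma$.\hfill$\Box$

\medskip
Since $P_T\Psi=\Psi$, we have $\|g_T-\Psi\|\le2|\eps|$. Together with Lemma
\ref{semi}(c), the proposition therefore gives
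\begin{equation}\label{close}
\begin{aligned}
\|w^\eps(r)-g_s\|&\le C|\eps| &&(s\in\Pi,\ s-\delta\le r\le s),\\
\|w^\eps(t)-w^\eps(t')\|&\le C\big(\sqrt{|t-t'|}+|\eps|\big)&&(t,t'\in[0,T]).
\end{aligned}
\end{equation}

We return to the original game, without toll, started at $(t,x)$ with $t\in\Pi$.
A \emph{grid rule} tells a player, at each $s\in\Pi\cap[t,T]$, either to pass or
to order one impulse. The choice is a Borel function of $X_{s-}$, and its cost
is bounded. The opponent remains free to act at any time.

\begin{lemma}\label{rule}
If a grid rule of II gives $J\le a$ against every control of I, then
$V^\pm(t,x)\le a$. If a grid rule of I gives $J\ge a$ against every control of
II, then $V^\pm(t,x)\ge a$.
\end{lemma}

\paragraph{Proof}
Solving (\ref{sde}) period by period turns a rule of II into a strategy $\beta$,
so $V^-\le a$. Given a strategy $\alpha$ of I, build a control $v$ by starting
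with no impulses and running through the grid times $s$ in increasing order. At
each $s$, append the move prescribed by $X_{s-}$ in the current play
$(\alpha(v),v)$. This does not change $\alpha(v)$ or $X$ before $s$. So the
final control satisfies $v=\beta(\alpha(v))$, and $J(t,x;\alpha(v),v)\le a$.
Hence $V^+\le a$. The second claim is proved in the same way.\hfill$\Box$

\medskip
Fix a play and a period $[s,s')$, where $s\in\Pi\cap[t,T)$ and $s'=s+\delta$.
Let $\nu$ be the number of impulses executed in the period and $\zeta$ their
sum. With sums over these impulses, put
\[
\theta=\sum\chi^\eps(s,\eta_l)-\sum c^\eps(s,\xi_i).
\]
The next lemma says that we may treat all of them as occurring at time $s$,
provided we charge the toll.

\begin{lemma}\label{period}
Let $\pm$ be the sign of $\eps$. Suppose that II (if $\eps>0$) or I (if
$\eps<0$) follows a grid rule. Let $\|g\|_1,\|g'\|_1\le L$ and
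$\varphi=S_{s,s'}g'$, and suppose that
\begin{equation}\label{balance}
B:=\varphi(X_{s-}+\zeta)+\theta-g(X_{s-})\quad\text{satisfies}\quad
\pm B\le L\sqrt\delta\,\mathbf 1_{\{\nu\ge1\}} .
\end{equation}
Then, for small $|\eps|$ and every constant $a\ge0$,
\[
\pm\big(Y_{s'}-g'(X_{s'-})\big)\le a\quad\Longrightarrow\quad
\pm\big(Y_s-g(X_{s-})\big)\le e^{K\delta}a+C\delta|\eps| .
\]
The threshold for $|\eps|$ and the constant $C$ depend only on $L$ and the data.
\end{lemma}

\paragraph{Proof}
Let $(\bar X,\bar Y,\bar Z)$ be the system without impulses started from
$(s,X_{s-})$, with terminal value $g'(\bar X_{s'})$. Then $\bar Y$ is bounded
and $\bar Y_s=\varphi(X_{s-})$. Formula (\ref{lin}) reads
\begin{equation}\label{rep}
Y_s-g(X_{s-})=\E^\Q_s\big[\Lambda_{s'}\big(Y_{s'}-g'(X_{s'-})\big)+R\big],
\end{equation}
where
\begin{align*}
R={}&(\varphi-g)(X_{s-})+\Lambda_{s'}\big(g'(X_{s'-})-g'(\bar X_{s'})\big)
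+\int_{[s,s')}\Lambda\dd\Theta\\
&+\int_s^{s'}\Lambda_r\big(f(r,X_r,\bar Y_r,\bar Z_r)
-f(r,\bar X_r,\bar Y_r,\bar Z_r)\big)\dd r .
\end{align*}
For integrable controls and bounded $f$, the grid rule makes $\pm\Theta$ bounded
above, and hence also $\pm Y$ and $\pm\mathcal M$. Then $\pm\mathcal M$ is a
$\Q$-submartingale. This gives the one inequality in (\ref{rep}) that we use.

On $\{\nu=0\}$ we have $X=\bar X$ on $[s,s')$, so $\pm R=\pm B\le0$. To treat
$\{\nu\ge1\}$, put
\[
\Sigma=|X_{s'-}-X_{s-}-\zeta|+|\bar X_{s'}-X_{s-}|+\int_s^{s'}|\bar Z_r|\dd r .
\]
Since $\Lambda=1+O(\delta)$ and $\|g'-\varphi\|\le C\sqrt\delta$, the first two
terms of $R$ add up to $B-\theta+O(\Sigma+\sqrt\delta)$. By (H2), the last term
is $O(\Sigma+\delta)$. In the third term, replace $\Lambda$ by $1$ and evaluate
the costs at time $s$. The result is $\theta-\nu\eps$. The error is at most
$C\nu\sqrt\delta$ plus $C\delta$ times the sum of all the costs. That sum is at
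most $|B|+C\nu$, because $\chi$ is bounded. Altogether,
\[
|R-B+\nu\eps|\le C\big(\Sigma+\nu\sqrt\delta+\delta|B|\big).
\]
Once $C\delta\le1$, condition (\ref{balance}) gives
$\pm B+C\delta|B|\le2L\sqrt\delta$. As $\sqrt\delta=\eps^2$, for small $|\eps|$
we obtain
\[
\pm R\le C\Sigma-\nu\big(|\eps|-C\eps^2\big)\le C\Sigma-|\eps|/2
\le C\Sigma^4/|\eps|^3 .
\]
The bound $\pm R\le C\Sigma^4/|\eps|^3$ thus holds on both events.

Finally, $\E_s\Sigma^8\le C\delta^4$. For the first two terms of $\Sigma$ this
follows from (H1) and the Burkholder--Davis--Gundy inequality. For the third,
use Cauchy--Schwarz and the estimate $\E_s(\int_s^{s'}|\bar Z_r|^2\dd r)^4\le C$,
valid for a Lipschitz BSDE whose terminal value and generator at $(0,0)$ are
bounded \cite[Proposition 3.2]{BDHPS}. By (\ref{cs}),
$\E_s^\Q[\pm R]\le C\delta^2/|\eps|^3=C\delta|\eps|$, and (\ref{rep}) gives the
claim.\hfill$\Box$

\begin{theorem}\label{sand}
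We have $V^\pm(T)=G$. If $t<T$ and $\eps=((T-t)/k)^{1/4}$ with $k$ a large
integer, then
\[
w^{-\eps}(t,x)-C\eps\le V^\pm(t,x)\le w^\eps(t,x)+C\eps\qquad\text{a.s.}
\]
\end{theorem}

\paragraph{Proof}
The rules below use nearly optimal impulses for bounded Lipschitz functions.
Such impulses have bounded cost. They can be chosen constant on small cubes, and
so in a Borel way. At a grid time $s$ we write $y=X_{s-}$. We use the toll
$\eps$ with both signs, and $t\in\Pi$ for both.

\emph{Step 1: time $T$.} Player II passes if $G(y)=\bar M_T\Phi(y)$. Otherwise
he orders an $|\eps|$-optimal impulse for $N_T\Phi(y)$, which cancels any move
of I. By (\ref{subadd}), $Y_T\le G(y)+|\eps|$ whatever I does. Player I, by an
$|\eps|$-optimal choice for $\bar M_T\Phi(y)$, secures $Y_T\ge G(y)-|\eps|$,
because $Y_T\ge N_T\Phi(y)$ if II acts. Lemma \ref{rule} with $t=T$ gives
$V^\pm(T)=G$.

In Steps 2 and 3, operators without indices are those with toll $\eps$ at time
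$s$.

\emph{Step 2: player II, with $\eps>0$.} At $s<T$ take $g=g_s$ and $g'=g_{s'}$,
so that $g=\bar N\bar M\varphi$. Player II passes if $g(y)=\bar M\varphi(y)$.
Otherwise he orders $\eta$ with
\[
\bar M\varphi(y+\eta)+\chi^\eps(s,\eta)\le g(y)+\sqrt\delta .
\]
By subadditivity, the impulses that I executes in the period cost at least as
much as a single impulse equal to their sum. So $B\le0$ if II passes and
$B\le\sqrt\delta$ otherwise, and (\ref{balance}) holds. Since
$G\le\Psi\le g_T+2\eps$, Step 1 gives $Y_T\le g_T(X_{T-})+3\eps$. Applying Lemma
\ref{period} at most $T/\delta$ times yields $Y_t\le g_t(x)+C\eps$.

\emph{Step 3: player I, with $\eps<0$.} Let $g'\le N^\eps_{s'}g'$ and
$\varphi=S_{s,s'}g'$. Then $\varphi\le N\varphi+C\sqrt\delta$ by Lemma
\ref{semi}(c). Suppose that
\begin{equation}\label{gcond}
g\le\bar M\varphi,\qquad g\le N\varphi+C\sqrt\delta .
\end{equation}
Player I passes if $\varphi(y)=\bar M\varphi(y)$, and otherwise orders a
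$\sqrt\delta$-optimal impulse for $M\varphi(y)$. We check (\ref{balance}),
merging the impulses of II into one. If II acts at time $s$, only his impulses
are executed, and $B\ge N\varphi(y)-g(y)\ge-C\sqrt\delta$. If he does not, the
choice of I takes effect. Alone, it gives $B\ge0$ for a pass and
$B\ge-\sqrt\delta$ for a move. Any later impulses of II lower $B$ by at most
$C\sqrt\delta$ in total, because $N\varphi\ge\varphi-C\sqrt\delta$.

The pair $(g,g')=(g_s,g_{s'})$ satisfies (\ref{gcond}), since
$\|g_s-\varphi\|\le C\sqrt\delta$ by Proposition \ref{reg}. However, Step 1
secures only $G$, whereas $g_T$ is close to $\Psi$. Player I closes this gap by
repeated attempts. By Lemma \ref{alg}, fix $m$ with $\Gamma_T^mG=\Psi$. In the
last $m$ periods use, in place of $g_s$, the functions
\[
\hat g_T=\Gamma^\eps_T\Phi,\qquad \hat g_s=\Gamma^\eps_sS_{s,s'}\hat g_{s'} .
\]
They satisfy $\hat g_s\le N^\eps_s\hat g_s$ by Lemma \ref{alg}(a), and
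(\ref{gcond}) by the definition of $\Gamma$. As $m$ is fixed, both
$\hat g_{T-m\delta}$ and $g_{T-m\delta}$ are within $C|\eps|$ of
$\Gamma_T^mG=\Psi$. So Step 1 and Lemma \ref{period}, applied first with
$\hat g$ and then with $g$, yield $Y_t\ge g_t(x)-C|\eps|$.

Lemma \ref{rule} and (\ref{close}) finish the proof.\hfill$\Box$

\section{HJBI Equation: Comparison and Convergence}\label{sec4}

We state the definition of viscosity solutions with a tolerance $e$, so that it
also covers $w^\eps$.

\begin{definition}\label{def}
Let $w$ be bounded on $[0,T]\times\R^n$. Call $w$ a \emph{free subsolution at}
$p=(t,x)$ if it is upper semicontinuous at $p$ and
\begin{itemize}
\item when $0<t<T$: $-\partial_t\phi(p)-H(p,w(p),D\phi(p),D^2\phi(p))\le0$ for
every $\phi\in C^{1,2}$ such that $w-\phi$ has a local maximum at $p$;
\item when $t=T$: $w(p)\le G(x)$.
\end{itemize}
Free supersolutions are defined symmetrically. For $e\ge0$, call $w$
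\begin{enumerate}
\item[(1)] an \emph{$e$-subsolution} if $w\le Nw+e$ everywhere and $w$ is a free
subsolution wherever $w>Mw+e$;
\item[(2)] an \emph{$e$-supersolution} if, wherever $w<Nw-e$, it satisfies
$w\ge Mw-e$ and is a free supersolution.
\end{enumerate}
\end{definition}

For uniformly continuous $w$ and $e=0$, these are the usual viscosity sub- and
supersolutions of (\ref{hjbi}). The usual definition imposes the obstacle
inequalities only where a test function touches $w$. This makes no difference,
because such points are dense and $Mw$, $Nw$ are continuous.

\begin{lemma}\label{approx}
The function $w^\eps$ is an $e$-subsolution and an $e$-supersolution with
$e=C|\eps|$.
\end{lemma}

\paragraph{Proof}
Lemma \ref{alg} gives $g_s=\Gamma^\eps_sg_s$. By (\ref{close}) we can choose
$e=C|\eps|\ge|\eps|$ with $\|w^\eps(t)-\Gamma_tw^\eps(t)\|\le e$ for all $t$.
This contains both obstacle inequalities. The terminal inequalities follow from
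$\Psi=N_T\Psi\wedge(G\vee M_T\Psi)$.

On each slab $[s-\delta,s)\times\R^n$, the function $w^\eps$ is a continuous
viscosity solution of $-\partial_tw-H=0$. Its test inequalities extend to the
left edge, by adding $\pm\kappa/(t-s+\delta)$ to a strictly touching test
function and letting $\kappa\downarrow0$.

It remains to check semicontinuity at $s\in\Pi$, where $w^\eps$ has the uniform
left limit $g_s$. Where $w^\eps>Mw^\eps+e$, we have
$g_s\le\bar M_s^\eps w^\eps(s)=w^\eps(s)$. Where $w^\eps<Nw^\eps-e$, we have
$g_s\ge\bar N_s^\eps w^\eps(s)=w^\eps(s)$.\hfill$\Box$

\medskip
The next lemma is classical and involves no obstacles; compare
\cite[Lemma 3.7]{BBP}.

\begin{lemma}\label{diff}
Let $\lw$ be a free subsolution and $\uw$ a free supersolution at all points
near $q\in(0,T)\times\R^n$. If $\phi$ is smooth and $\lw-\uw-\phi$ has a local
maximum at $q$, then
\[
-\partial_t\phi\le K|\lw-\uw|+C(|D\phi|+|D^2\phi|)\quad\text{at }q.
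\]
\end{lemma}

\paragraph{Proof}
Make the maximum strict by adding $|p-q|^4$ to $\phi(p)$. Maximize
$(\lw-\phi)(t,x)-\uw(t,y)-\frac k2|x-y|^2$ with $(t,x)$ and $(t,y)$ near $q$. As
$k\to\infty$, the maximum points tend to $q$, $k|x-y|^2\to0$, and
$\lw(t,x)-\uw(t,y)\to(\lw-\uw)(q)$ \cite[Proposition 3.7]{CIL}. The parabolic
theorem of sums \cite[Theorem 8.3]{CIL}, with time reversed, gives a limiting
superjet $(a,k(x-y),A)$ of $\lw-\phi$ at $(t,x)$ and a limiting subjet
$(a,k(x-y),A')$ of $\uw$ at $(t,y)$ such that
$Az\cdot z-A'z'\cdot z'\le3k|z-z'|^2$ for all $z,z'$. Subtracting the two
viscosity inequalities and using (H1) and (H2), we get
\[
-\partial_t\phi\le K|\lw(t,x)-\uw(t,y)|
+C\big(|D\phi|+|D^2\phi|+|x-y|+k|x-y|^2\big).
\]
Let $k\to\infty$.\hfill$\Box$

\begin{theorem}\label{comp}
Let $e_j\to0$, and let $\lw_j$ be $e_j$-subsolutions and $\uw_j$ be
$e_j$-supersolutions for the same, arbitrary, terminal datum. Suppose that they
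are uniformly bounded and that, for one modulus of continuity $\varpi$, both
$w=\lw_j$ and $w=\uw_j$ satisfy $|w(p)-w(p')|\le\varpi(|p-p'|)+e_j$. Then
\[
\limsup_{j\to\infty}\ \sup_{[0,T]\times\R^n}(\lw_j-\uw_j)\le0 .
\]
\end{theorem}

\paragraph{Proof}
Put $\lambda=K+1$ and $d_j=e^{\lambda t}(\lw_j-\uw_j)$. We pass to subsequences
freely, so that all limits below exist. Suppose that $\sup d_j\to\mu>0$. Call
$p_j=(t_j,x_j)$ \emph{maximizing} if $d_j(p_j)\to\mu$. Consider the gaps
\[
A_j=\lw_j-M\lw_j,\qquad B_j=N\uw_j-\uw_j .
\]

\emph{Step 1: leaving the obstacles.} Each of the following two moves turns a
maximizing sequence into another one.

(a) Suppose $\lim B_j(p_j)\le0$. Shift $x_j$ by an $o(1)$-optimal impulse
$\eta_j$ for $N\uw_j(p_j)$, and call the new point $p_j'$. Up to $o(1)$, the
shift lowers $\uw_j$ by at least $\chi(t_j,\eta_j)$. It lowers $\lw_j$ by at
most this amount, because $\lw_j\le N\lw_j+e_j$. Moreover, by (\ref{subadd}),
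\[
N\uw_j(p_j')\ge N\uw_j(p_j)-\chi(t_j,\eta_j)+h=\uw_j(p_j')+h-o(1),
\]
so $\lim B_j(p'_j)\ge h$.

(b) Suppose $\lim B_j(p_j)>0\ge\lim A_j(p_j)$. Shift $x_j$ by an $o(1)$-optimal
impulse $\xi_j$ for $M\lw_j(p_j)$. Up to $o(1)$, this raises $\lw_j$ by at least
$c(t_j,\xi_j)$. It raises $\uw_j$ by at most this amount, because
$\uw_j\ge M\uw_j-e_j$ at $p_j$ for large $j$.

Start from any maximizing sequence and apply these moves as long as one is
available. Move (a) never occurs twice in a row. By (\ref{cheap}), each move
(b), together with the move (a) that may follow it, raises $\lim\lw_j(p_j)$ by
at least $h$. Since the $\lw_j$ are uniformly bounded, the process stops. We
obtain a maximizing sequence along which both gaps have positive limits.

\emph{Step 2: the equation without obstacles.} The gaps also have a common
modulus of continuity, up to $2e_j$. Moving $t_j$ by $o(1)$, we may assume
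$t_j>0$. There is $r\in(0,1)$ such that, for large $j$, we have $A_j,B_j>e_j$ on
$O_j=\{p\in[0,T]\times\R^n:|p-p_j|\le r\}$. On this set $\lw_j$ is a free
subsolution and $\uw_j$ is a free supersolution.

Fix $\kappa>0$ and, for $p=(t,x)$, let $\psi_j(p)=\kappa|p-p_j|^2+t_j/(jt)$. The
upper semicontinuous function $d_j-\psi_j$ attains its maximum $\mu_j$ over
$O_j$ at a point $q_j$ with positive time. Since $\psi_j(p_j)=1/j$, we have
$\mu_j\to\mu$, $d_j(q_j)\to\mu$ and $|q_j-p_j|\to0$. For large $j$ the time of
$q_j$ is not $T$, because $d_j\le0$ on $O_j\cap\{t=T\}$. So Lemma \ref{diff}
applies at $q_j$ with $\phi=e^{-\lambda t}(\psi_j+\mu_j)$, and gives
\[
(\lambda-K)\,d_j(q_j)\le\partial_t\psi_j+C(|D\psi_j|+|D^2\psi_j|)\le C\kappa .
\]
Hence $\mu\le C\kappa$ for every $\kappa>0$, a contradiction.\hfill$\Box$

\paragraph{Proof of Theorem \ref{main}}
(i) Apply Theorem \ref{comp} to constant sequences, with $e_j=0$.

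(ii) By Proposition \ref{reg}, (\ref{close}) and Lemma \ref{approx}, Theorem
\ref{comp} applies to $w^{\eps_j}$ and $w^{\eps_j'}$ for any
$\eps_j,\eps_j'\to0$, of either sign. So $w^\eps$ converges uniformly on
$[0,T]\times\R^n$ as $\eps\to0$. The limit $w$ has the stated regularity,
$w(T)=\Psi$, and $w(t)=P_tw(t)$ for all $t$ by (\ref{close}). The functions
$Mw^\eps$ and $Nw^\eps$ also converge uniformly, so the obstacle and terminal
inequalities pass to the limit. Near a point where $w>Mw$, the $w^\eps$ are free
subsolutions for small $|\eps|$. Hence so is $w$, by stability of viscosity
subsolutions under uniform limits. The same argument applies to supersolutions
where $w<Nw$. Thus $w$ solves (\ref{hjbi}), and it is unique by (i).

(iii) Let $k\to\infty$ in Theorem \ref{sand}.

(iv) Put $g=V^\pm(s)$, which is $w(s)$ if $s<T$ and $G$ if $s=T$. In both cases
$g\le N_sg$ and $P_sg=w(s)$. Apply (ii) and (iii) to the game with horizon $s$
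and terminal reward $g$. Impulses after $s$ affect neither $J_s$ nor the proof
of Lemma \ref{rule}. So both expressions in (iv) equal $w'(t,x)$, where $w'$
solves the HJBI equation of that game. By Lemma \ref{alg}(b),
$w'(s)=P_s\Gamma_sg=P_sg=w(s)$. Therefore $w$ solves the same problem on
$[0,s]$, and $w'=w$ by (i).

Finally, if $\Phi\le N_T\Phi$, Lemma \ref{alg}(b) gives
$\Psi=P_T\Phi=N_T\Psi\wedge(\Phi\vee M_T\Psi)$. This is the terminal condition
with datum $\Phi$. If also $M_T\Phi\le\Phi$, then $\Gamma_T$ and $P_T$ fix
$\Phi$.\hfill$\Box$

\section{Concluding Remarks}\label{sec5}

Under (H1)--(H3), the value, its HJBI characterization and the DPP all follow
from the one-period estimate of Lemma \ref{period} and the comparison Theorem
\ref{comp}. The proof also shows that each player has nearly optimal rules that
observe only the current state, at finitely many deterministic times. Beyond
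making $\chi$ bounded, the inequality $\chi\le c-h$ is used only to stop the
chain of moves in Theorem \ref{comp}. Some condition of this kind is needed, but
we do not claim that this one is the weakest. We obtain no rate of convergence
for $w^\eps$, and we do not treat unbounded coefficients or state-dependent
costs.

\appendix

\section{The Need for the Three Corrections}\label{app}

In all three examples $n=T=1$ and $b=\sigma=0$. Each satisfies assumptions
(A1)--(A4) of \cite{Zh}, including (\ref{cosso}) with $h(t)=1$ and strict
increase of $f$ in $y$. Each shows that one correction is needed even when the
other two are made.

\paragraph{Example for (C1)}
Let $\UU=\VV=\R$, $c=2$, $\chi=1$, $f=\tanh y$ and $\Phi(x)=|x|\wedge1$, so that
$G=\Phi$. Suppose that $\Theta([s,T])$ in (\ref{bsde}) is replaced by
$\Theta([t,T])$, as printed in \cite{Zh}. The terminal value
$\Phi(X_T)+\Theta([t,T])$ is at least $\Phi(x)$ if I never acts, and at most
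$\Phi(x)$ if II never acts. By comparison of BSDEs, $V^\pm(t,x)=y(T-t)$, where
$\dot y=\tanh y$ and $y(0)=\Phi(x)$. For $t<T$ this gives
$V^\pm(t,1)>1=V^\pm(t,0)+\chi$. So $V^\pm\le NV^\pm$ fails, and $V^\pm$ is not a
subsolution.

\paragraph{Example for (C2)}
Let $\UU=[0,\infty)$, $\VV=\R$ and $c=3$. Let $\chi=2$ on $[0,\infty)$ and
$\chi=3$ on $(-\infty,0)$. Take $\Phi=0$ and
$f=10\,((-1)\vee(x\wedge1))+\tanh y$, and start at $(0,0)$. For either form of
the BSDE, $J=\E[\int_0^1f\dd r+\Theta([0,1])]$.

Give player I the target $[1,\infty)$ and player II the target $(-\infty,-1]$.
Either player may use the following strategy. Whenever the state is outside his
target and he is not already waiting, he starts to wait. His $k$-th wait lasts
$2^{-k-2}$. At its end, if the state is still outside, he orders the impulse
that leads to the endpoint of his target.

Each wait after the first starts at an impulse of the opponent, so this strategy
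is admissible. The state spends time at most $1/4$ outside the target. Each
executed impulse of the player costs $3$, and between any two of them the
opponent has executed an impulse costing $3$. So the player's net payment is at
most $3$. Hence
\[
V^+(0,0)\ge10\left(\tfrac34-\tfrac14\right)-1-3=1,\qquad V^-(0,0)\le-1,
\]
and the game has no value.

\paragraph{Example for (C3)}
Take the data of the first example, with $\Phi(x)=|x|\wedge3$. Then
$M_T\Phi=N_T\Phi=1$, so $G=\Psi=1$. By Theorem \ref{main}, both $V^\pm(T)$ and
the limit of $V^\pm(t)$ as $t\uparrow T$ equal $1$. The terminal condition with
datum $\Phi$ would read $\max\{-1,\min\{1-\Phi,2\}\}=0$. It fails wherever
$|x|\ne1$.

\end{document}
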